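\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\X}{\mathbb{X}}

\begin{document}

\title{Computing the finite-horizon bandit index\\ in time linear in the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the exact computation of all $Tn$ values of the finite-horizon Gittins index, or average-productivity index, of a bandit with $n$ states and horizon $T$. The recursive adaptive-greedy algorithm of Ni\~no-Mora (2011) takes $O(T^2n^3)$ time and $O(Tn^2)$ space. We give a deterministic algorithm that takes $O(Tn^{\omega+\varepsilon})$ time, for any fixed $\varepsilon>0$, and $O(Tn+n^2\min\{T,n\})$ space, where $\omega<2.372$ is the exponent of matrix multiplication. Neither the exponent $1$ of $T$ nor the exponent $\omega$ of $n$ can be lowered. With schoolbook matrix multiplication the time is $O(Tn^3\log(1+\min\{T,n\}))$. When rewards and transitions vary with time, we show that $O(Tn^{\omega+\varepsilon}\log T)$ operations suffice and that $\Omega(Tn^\omega)$ are necessary. For the Bernoulli bandit with a Beta prior, the published bounds of $O(T^6)$ time and $O(T^5)$ space fall to $O(T^{2+\omega+\varepsilon})$ and $O(T^3)$.
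\end{abstract}

\section{Introduction}
\label{s:intro}
The index table of a finite-horizon bandit grows linearly with the horizon, whereas the exact algorithms available for filling it in take quadratic time. This paper closes that gap.

\subsection{Finite-horizon bandits and the average-productivity index}
A \emph{project} has state space $\X=\{1,\ldots,n\}$, reward vector $R$, transition matrix $P$ and discount factor $0<\beta\le1$. When engaged in state $i$ it pays $R(i)$ and moves according to $P$. Otherwise it pays nothing and stays where it is. Let $X(t)$ be its state after $t$ plays. The \emph{average-productivity} (AP) \emph{index} of state $i$ with $d$ periods to go is
\begin{equation}
\label{eq:index}
\lambda^*(d,i)=\max_{1\le\tau\le d}
\frac{\Ex_i\big[\sum_{t=0}^{\tau-1}\beta^tR(X(t))\big]}
{\Ex_i\big[\sum_{t=0}^{\tau-1}\beta^t\big]},
\end{equation}
where $\tau$ ranges over stopping times. We call $(d,i)$ an \emph{augmented state}. The task is to compute the index of every augmented state with $1\le d\le T$.

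The index goes back to \citet{bjk}. It solves the one-armed bandit problem: against an alternative paying $\lambda$ per period, playing the project is optimal exactly when $\lambda^*(d,i)\ge\lambda$. With several projects it gives a heuristic priority rule. For $\beta<1$ its limit as $d\to\infty$ is the Gittins index. See \citet{gittins} and \citet{bf}.

We call the above project \emph{stationary}. In a \emph{time-varying} project the data in force with $d$ periods to go are $R_d$, $P_d$ and $\beta_d$. Its index is given by (\ref{eq:index}) with $\beta_d\cdots\beta_{d-t+1}$ in place of $\beta^t$ and $R_{d-t}$ in place of $R$.

\subsection{The complexity of the index}
As is usual for index algorithms, time counts arithmetic operations and comparisons of real numbers, and space counts stored numbers. Our upper bounds also cover integer bookkeeping, at unit cost. Let $\omega$ be the exponent of matrix multiplication. Throughout, $\alpha$ is a fixed number with $\omega<\alpha\le3$, so that $\alpha>2$ and matrices of order $k$ can be multiplied in $O(k^\alpha)$ time and $O(k^2)$ space by a recursive bilinear algorithm. The choice $\alpha=3$ needs only the schoolbook method. Logarithms are to base $2$.

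To our knowledge, the best bound for a general project is that of \citet[Theorem 3.4]{nm11}, namely $O(T^2n^3)$ time and $O(Tn^2)$ space. Our main result, Theorem \ref{the:main}, replaces it by
\[
O\big(Tn^\alpha\log(1+\min\{T,n\})\big)\ \text{time}
\qquad\text{and}\qquad
O\big(Tn+n^2\min\{T,n\}\big)\ \text{space},
\]
with no additional assumption on the project. Ties among index values are allowed. The average cost of an index value thus drops from $O(Tn^2)$ to $O(n^{\omega-1+\varepsilon})$, which does not depend on the horizon.

Since $\omega<2.3714$ \citep{alman}, the total time is $O(Tn^{2.372})$. The bound $\omega\le9/4$ of the recent preprint \citet{openai} lowers this to $O(Tn^{2.251})$. None of our proofs depends on the value of $\omega$.

Section \ref{s:prev} discusses earlier methods. Section \ref{s:buf} gives an $O(Tn^\alpha\log 2T)$ algorithm for time-varying projects. Section \ref{s:stat} uses it as a subroutine to prove the main result. Section \ref{s:count} treats countable state spaces, Section \ref{s:lower} proves lower bounds, and Section \ref{s:concl} closes with open questions.

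\section{Earlier methods for computing the AP index}
\label{s:prev}
Existing methods either locate the index on a grid fixed in advance or compute it exactly.

\subsection{Calibration}
The calibration method \citep{gittins,bf} charges $\lambda$ for each play and solves the resulting stopping problem. Put $B_d=\beta_dP_d$, and write $x^+$ for the componentwise positive part of $x$. The dynamic programming equations are
\begin{equation}
\label{eq:dp}
v_0(\lambda)=0,\qquad
q_d(\lambda)=R_d-\lambda\mathbf 1+B_dv_{d-1}(\lambda),\qquad
v_d(\lambda)=q_d(\lambda)^+.
\end{equation}
For $s=(d,i)$ we write $q_d(i;\lambda)$ or $q(s;\lambda)$ for component $i$ of $q_d(\lambda)$. Solving (\ref{eq:dp}) at each point of a grid takes $O(Tn^2)$ time per point and brackets every index between two grid points. This rests on the first of the following standard facts.

\begin{lemma}
\label{lma:basic}
\textup{(a)} The number $q(s;\lambda)$ has the sign of $\lambda^*(s)-\lambda$, and $\lambda^*(s)$ lies between the smallest and the largest reward.

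\textup{(b)} For a stationary project, $v_d(\lambda)$, $q_d(\lambda)$ and $\lambda^*(d,i)$ are nondecreasing in $d$.
\end{lemma}
\begin{proof}
(a) Let $f^\tau$ and $g^\tau\ge1$ be the numerator and denominator in (\ref{eq:index}). Backward induction gives $q(s;\lambda)=\max_\tau(f^\tau-\lambda g^\tau)$, a maximum over finitely many stopping rules. This has the sign of $\max_\tau f^\tau/g^\tau-\lambda$. Each ratio $f^\tau/g^\tau$ is a weighted average of rewards.

(b) We have $v_1\ge0=v_0$, and the maps in (\ref{eq:dp}) preserve order and do not depend on $d$. Hence $v_d$ and $q_d$ are nondecreasing. By (a), so is the index.
\end{proof}

\subsection{Exact methods and related techniques}
The recursive adaptive-greedy (RAG) algorithm of \citet{nm11} has $T$ stages. Stage $d$ updates a reward vector and a work vector for each of up to $dn$ continuation sets. In the block implementation of that paper, these updates form one product of an $n\times n$ matrix by an $n\times O(dn)$ matrix. Fast multiplication would therefore give $O(T^2n^\alpha)$ time, but the factor $T^2$ would remain. It also remains in the $O(T^2n^2)$ bound proved there for projects with boundedly many successors per state.

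One can instead treat the augmented states as the states of an infinite-horizon project and run a Gittins-index algorithm. The first subcubic one, due to \citet{ggk}, also uses fast multiplication. Its published bound for $Tn$ states is $O((Tn)^{2.5286})$, and any method that forms a dense matrix of order $Tn$ is at least quadratic in $T$. \citet{shs} compute in near-linear time the index of a job that passes through a fixed sequence of stages, by composing scalar piecewise-linear functions. Here consecutive periods are linked by a vector of $n$ values, so that argument does not apply.

We borrow several tools. The elimination step in Lemma \ref{lma:ops}(c) is a form of state elimination, used for the Gittins index by \citet{tsitsiklis} and \citet{sonin}. Refining a table of piecewise-linear functions by interpolation, as in Lemma \ref{lma:leaf}, is familiar; see, e.g., \citet{st}. The data structure of Section \ref{s:tree} adapts the \emph{buffer tree} of \citet{arge}. The difference is that our keys, the index values, are unknown when they enter the tree, and each depends on earlier keys that may still be unknown. Finally, \citet{ahmad} use a monotone stopping boundary to skip over linear stretches of a single option-pricing recursion, and Lemma \ref{lma:scan} is in the same spirit.

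\section{Buffered index computation}
\label{s:buf}
In this section the project may be time-varying. The starting point is that, when $\lambda$ is confined to an interval, the positive part in (\ref{eq:dp}) is nonlinear only at augmented states whose index lies in that interval. All other augmented states can be eliminated. Over a short interval, many periods can then be compressed into a few matrices of order $O(n)$.

\subsection{Blocks of periods}
Put $p=n+2$, and define the column vector and the matrix
\[
z_d(\lambda)=\big(v_d(\lambda),\lambda,1\big)\in\mathbb R^p,
\qquad C_d=\begin{bmatrix}B_d&-\mathbf 1&R_d\end{bmatrix}.
\]
Thus $q_d=C_dz_{d-1}$. For a list $S$ of augmented states, let $q_S(\lambda)=(q(s;\lambda))_{s\in S}$.

\begin{definition}
\label{def:block}
Let $I$ be a compact interval and $0\le a\le b\le T$. A \emph{block on $I$ from $a$ to $b$} consists of
\begin{itemize}
\item a list $S$ of at most $p$ distinct augmented states $(d,i)$, each with $a<d\le b$ and $\lambda^*(d,i)\in I$;
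\item matrices $E,F,G,H$, with $F$ strictly lower triangular, such that for every $\lambda\in I$
\begin{equation}
\label{eq:block}
q_S(\lambda)=Ez_a(\lambda)+Fq_S(\lambda)^+,\qquad
z_b(\lambda)=Gz_a(\lambda)+Hq_S(\lambda)^+.
\end{equation}
\end{itemize}
The members of $S$ are the block's \emph{open states}, and $|S|$ is its \emph{size}. The \emph{empty block} has $a=b$, no open states, and $G$ equal to the identity.
\end{definition}

A block occupies $O(p^2)$ space. It does not record the indices of its open states.

The basic example covers one period $d$. Let $A,O\subseteq\X$ be disjoint, and suppose that
\begin{equation}
\label{eq:oneperiod}
\lambda^*(d,i)\ge\max I\ \ (i\in A),\qquad
\lambda^*(d,i)\in I\ \ (i\in O),\qquad
\lambda^*(d,i)\le\min I\ \ (i\notin A\cup O).
\end{equation}
Let $G_{d,A}$ be the $p\times p$ matrix whose row $i$ is row $i$ of $C_d$ for $i\in A$, is zero for $i\in\X\setminus A$, and is row $i$ of the identity for $i>n$. By Lemma \ref{lma:basic}(a), we obtain a block from $d-1$ to $d$ by taking $S=\{d\}\times O$, $F=0$ and $G=G_{d,A}$, letting $E$ consist of the rows $i\in O$ of $C_d$, and letting $H$ consist of the columns $i\in O$ of the identity. We call it the \emph{one-period block of type $(A,O)$}.

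\begin{lemma}
\label{lma:ops}
Consider a block on $I$ from $a$ to $b$ with open states $S$. Each of the following operations uses $O(p^2)$ space.
\begin{itemize}
\item[\textup{(a)}] \textup{Evaluation.} Given $z_a(\mu)$ for some $\mu\in I$, one obtains $q_S(\mu)$ and $z_b(\mu)$ in $O(p^2)$ time.
\item[\textup{(b)}] \textup{Joining.} Given a second block on $I$ from $b$ to $c$, with open states $S'$ and $|S|+|S'|\le p$, one obtains a block on $I$ from $a$ to $c$ with open states $(S,S')$ in $O(p^\alpha)$ time.
\item[\textup{(c)}] \textup{Restriction.} Let $J\subseteq I$ be a compact interval. Suppose we are given a partition of $S$ into sublists $Q,U,V$ whose indices lie in $J$, are at least $\max J$, and are at most $\min J$, respectively. Then one obtains a block on $J$ from $a$ to $b$ with open states $Q$ in $O(p^\alpha)$ time.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $F$ is strictly lower triangular, the first equation in (\ref{eq:block}) gives the components of $q_S(\mu)$ one after another. The second then gives $z_b(\mu)$.

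(b) Substituting the expression for $z_b$ into the equations of the second block, whose matrices we mark with primes, yields the four matrices
\[
\begin{bmatrix}E\\E'G\end{bmatrix},\qquad
\begin{bmatrix}F&0\\E'H&F'\end{bmatrix},\qquad
G'G,\qquad
\begin{bmatrix}G'H&H'\end{bmatrix}.
\]

(c) Subscripts denote submatrices. On $J$ we have $q_U^+=q_U$ and $q_V^+=0$. Hence
\[
q_U=W(E_Uz_a+F_{UQ}q_Q^+),\qquad
W=(\mathrm{Id}-F_{UU})^{-1}=\sum_{r\ge0}F_{UU}^r.
\]
Substitution in (\ref{eq:block}) yields the four matrices
\[
E_Q+F_{QU}WE_U,\qquad F_{QQ}+F_{QU}WF_{UQ},\qquad
G+H_UWE_U,\qquad H_Q+H_UWF_{UQ}.
\]
The second is strictly lower triangular, because every nonzero term in its expansion is a product of entries of $F$ along a strictly decreasing sequence of positions in $S$. The unit triangular matrix $\mathrm{Id}-F_{UU}$ is inverted by two inversions and two products of half its order, which takes $O(p^\alpha)$ time in all. A constant number of further products completes the work.
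\end{proof}

\subsection{Resolving a block on a small grid}
A \emph{grid} on $I$ is a finite sorted subset of $I$ containing both endpoints. A function on $I$ is \emph{$\Gamma$-affine} if it is affine on each closed interval between consecutive points of the grid $\Gamma$. It is then determined by its values on $\Gamma$.

\begin{lemma}
\label{lma:leaf}
Consider a block on $I$ from $a$ to $b$ with open states $S$. Suppose that $z_a$ is $\Gamma$-affine and known on $\Gamma$, where $|\Gamma|\le2p+2$. Let $\Gamma'=\Gamma\cup\{\lambda^*(s):s\in S\}$. Then $z_b$ is $\Gamma'$-affine. The indices of the states in $S$ and the values of $z_b$ on $\Gamma'$ can be computed in $O(p^\alpha)$ time and $O(p^2)$ space.
\end{lemma}
\begin{proof}
Write $S=(s_1,\ldots,s_k)$. If $k=0$, it suffices to multiply by $G$. Otherwise we keep a table with one column for each point of the current grid, initially $\Gamma$. It has $p$ rows for $z_a$, and rows $y_1,\ldots,y_k$ initialized to $Ez_a$. Each row will always represent a function that is affine between consecutive points of the current grid.

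We define a recursive procedure on a range $J$ of consecutive row numbers. On entry it requires
\[
y_j=(Ez_a)_j+\sum_{l<\min J}F_{jl}\,q(s_l;\cdot)^+\qquad(j\in J).
\]
On exit, $y_j=q(s_j;\cdot)^+$ for $j\in J$, the indices of these states belong to the grid, and the other rows represent the same functions as before.

If $J=\{j\}$, then $y_j=q(s_j;\cdot)$ by (\ref{eq:block}). Its unique zero $\lambda^*(s_j)$ lies in $I$, and it changes sign there. Scanning the row and interpolating finds this zero exactly. If the zero is not a grid point, insert it and fill in its column, in every row, by interpolation. Now $y_j$ does not change sign within any grid interval, so taking positive parts of its entries represents $y_j^+$ exactly. This takes $O(p)$ time.

If $|J|>1$, divide $J$ into a first half $J_1$ and a second half $J_2$. Process $J_1$, perform the update $y_{J_2}:=y_{J_2}+F_{J_2J_1}y_{J_1}$, and process $J_2$. The update establishes the entry condition for $J_2$.

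Apply the procedure to $\{1,\ldots,k\}$ and then form $z_b=Gz_a+Hy$. This proves correctness. The table never has more than $3p+2$ columns. At a recursion depth where the ranges have length about $r$, there are $O(p/r)$ updates. Each consists of $O(p/r)$ products of matrices of order at most $r$, so this depth costs $O(p^2r^{\alpha-2})$. Since $\alpha>2$ and $r$ halves from one depth to the next, the sum is $O(p^\alpha)$.
\end{proof}

\subsection{An $O(Tn^\alpha\log 2T)$ buffered index algorithm}
\label{s:tree}
A \emph{chain} on $I$ is a sequence of blocks on $I$, the first starting at $0$ and each later one starting where its predecessor ends. We now compute the indices of all open states of a chain. If $I$ is a single point there is nothing to do, so assume otherwise.

The algorithm keeps an ordered tree with all leaves at the same depth. Each node $u$ has an interval $I_u$, a \emph{clock} $c(u)\in\{0,\ldots,T\}$, a finite set $\Gamma_u\subset I_u$, and a block called its \emph{buffer}. The root has interval $I$. The intervals of the children of $u$ subdivide $I_u$, and the points where they meet are the \emph{separators} of $u$. Between input blocks, the following invariants hold.
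\begin{itemize}
\item[(I1)] Each node $u$ stores $z_{c(u)}(\mu)$ for every $\mu\in\Gamma_u$.
\item[(I2)] The buffer of a child $w$ of $u$ is a block on $I_w$ from $c(w)$ to $c(u)$. The root has an empty buffer, and its clock is the end of the last block read.
\item[(I3)] An internal node $u$ has two or three children, and $\Gamma_u$ is its set of separators.
\item[(I4)] For a leaf $u$, the set $\Gamma_u$ is a grid on $I_u$ and $z_{c(u)}$ is $\Gamma_u$-affine. This grid has at most $2p$ interior points, each the index of an open state of the chain.
\item[(I5)] Every open state read so far either has had its index output or is open in exactly one buffer.
\end{itemize}
Initially the tree is one leaf with clock $0$, whose grid consists of the endpoints of $I$. The invariants hold because $z_0(\lambda)=(0,\lambda,1)$ is affine.

Table \ref{tab:buf} gives the algorithm. Its procedure \textsc{Flush} empties a buffer and uses two auxiliary operations.

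To \emph{assign} the open states in the buffer of an internal node $u$, evaluate that buffer at every separator, starting from the vectors in (I1). By Lemma \ref{lma:basic}(a), the signs identify, for each open state, the leftmost child whose interval contains its index. The state is assigned to that child. In this way an index is routed without being known.

A node is \emph{overfull} if it is a leaf with more than $2p$ interior grid points, or an internal node with more than three children. To \emph{divide} an overfull node $w$ with an empty buffer, cut $I_w$ at a point $\mu\in\Gamma_w$. For a leaf, $\mu$ is a median interior grid point. For an internal node, $\mu$ is a separator leaving two or three children on each side. The two resulting nodes have clock $c(w)$ and empty buffers. They inherit the children, points and stored vectors on their respective sides, and in the leaf case both keep $\mu$ as an endpoint. The parent gains the separator $\mu$ and the vector $z_{c(w)}(\mu)$. If $w$ is the root, a new root with the same interval and clock is created to be its parent.

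\begin{table}[htb]
\caption{The buffered index algorithm.}
\label{tab:buf}
\centering
\fbox{\begin{minipage}{5.6in}
\textbf{ALGORITHM} BUF\\
\textbf{Input:} a chain of $K$ blocks on $I$\\
\textbf{Output:} $\lambda^*(s)$ for every open state $s$ of the chain
\begin{tabbing}
\quad\=\qquad\=\qquad\=\kill
\textbf{for} each input block, in order, \textbf{do}\\
\> make it the root's buffer; \textsc{Flush}(root); divide the root if it is overfull\\
\textbf{for} each level below the root, from top to bottom, \textbf{do}\\
\> \textsc{Flush}$(u)$ for each node $u$ on that level, without dividing $u$\\[6pt]
\textbf{procedure} \textsc{Flush}$(u)$ \ \{the buffer of $u$ runs from $c(u)$ to some $c$\}\\
\textbf{if} $u$ is a leaf \textbf{then}\\
\> apply Lemma \ref{lma:leaf}; output the indices; store the enlarged grid and $z_c$ on it\\
\textbf{else}\\
\> 1.\> assign the open states; let $k_w$ be the number assigned to child $w$\\
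\> 2.\> \textbf{for} each of these children $w$ whose buffer has size greater than $p-k_w$ \textbf{do}\\
\>\>\> \textsc{Flush}$(w)$; divide $w$ if it is overfull\\
\> 3.\> assign the open states again, to the current children\\
\> 4.\> \textbf{for} each child $w$: restrict $u$'s buffer to $I_w$ and join it to $w$'s buffer\\
\> 5.\> store the vectors $z_c(\mu)$, $\mu\in\Gamma_u$, obtained in step 3\\
\textbf{end} \{if\}\\
$c(u):=c$; give $u$ the empty buffer
\end{tabbing}
\end{minipage}}
\end{table}

\begin{proposition}
\label{pro:chain}
Algorithm \textup{BUF} computes the indices of all open states of a chain of $K$ blocks in $O(Kp^\alpha\log2K)$ time and $O(Kp^2)$ space.
\end{proposition}
\begin{proof}
\emph{Correctness.} We show by induction on the height of $u$ that \textsc{Flush}$(u)$ preserves the invariants in the subtree of $u$, except that $u$ itself may end with up to $3p$ interior grid points or up to six children. In either case one division restores them. For a leaf the claim is Lemma \ref{lma:leaf}.

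Let $u$ be internal. A child $w$ flushed in step 2 ends with clock $c(u)$. If $w$ is then divided at $\mu$, the vector passed to $u$ is $z_{c(u)}(\mu)$, as (I1) requires. Each of the at most three children is divided at most once, so $u$ ends with at most six.

In step 4 we apply Lemma \ref{lma:ops}(c), taking for $Q$, $U$ and $V$ the states assigned to $w$, to children on its right, and to children on its left. The join then gives a block on $I_w$ from $c(w)$ to $c$, provided that the total size is at most $p$. A child not flushed in step 2 receives the same $k_w$ states as in step 1, and has room for them by the test in step 2. Every other child has an empty buffer and receives at most $p$ states. Step 5 restores (I1), and each open state has moved to exactly one child. This completes the induction.

In the final pass, the invariants hold in the subtree of each node when its turn comes, and the node receives nothing afterwards. All buffers are therefore empty at the end, and by (I5) all indices have been output.

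\emph{Size of the tree.} The chain has at most $Kp$ open states. From the first division on, every leaf has at least $p$ interior grid points. These points are distinct indices of open states, so there are never more than $K$ leaves. Hence there are fewer than $2K$ nodes, and the height is at most $\log K$. Each node and each active call uses $O(p^2)$ space.

\emph{Time.} Apart from its recursive calls, a flush costs $O(p^\alpha)$ by Lemmas \ref{lma:ops} and \ref{lma:leaf}. The main loop makes $K$ calls, and the final pass makes fewer than $2K$. It remains to count the calls made in step 2.

Charge such a call on $w$ to the open states leaving the buffer of $w$, and to the $k_w$ states about to enter $w$ or the two nodes replacing it. Together these number more than $p$. Measure heights from the leaves, so that divisions do not change them. An open state only moves downwards, and hence enters and leaves each height at most once. It is thus charged at most twice per height. Consequently step 2 makes at most $2Kp/p=2K$ calls on nodes of any one height, and there are $O(K\log2K)$ calls altogether.
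\end{proof}

\begin{theorem}
\label{the:tv}
All index values of a time-varying project with $n$ states and horizon $T$ can be computed in $O(Tn^\alpha\log2T)$ time and $O(Tn^2)$ space.
\end{theorem}
\begin{proof}
Let $I$ run from the smallest to the largest reward. It contains every index. Apply Proposition \ref{pro:chain} to the $T$ one-period blocks of type $(\emptyset,\X)$.
\end{proof}

\section{Index computation in linear time for stationary projects}
\label{s:stat}
Now let the project be stationary, and write $C$ and $G_A$ for $C_d$ and $G_{d,A}$. We shall cut the range of $\lambda$ into strips, each containing a number of index values polynomial in $n$, and describe each strip by a short chain. The trees built by BUF then have height $O(\log p)$, whatever the horizon. Until the proof of Theorem \ref{the:main} we assume $T>p$.

\subsection{Matrix powers}
Define
\[
L=\begin{cases}\lceil\log T/\log p\rceil&\text{if }T\le16^p,\\
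1&\text{if }T>16^p,\end{cases}
\qquad m=Lp^2.
\]
Then
\begin{equation}
\label{eq:param}
L\le4p,\qquad Lp\le2T,\qquad Lp^3=O(p^3+Tp).
\end{equation}
The first bound is immediate, and it gives $\log m=O(\log p)$. The second holds because $x/\log x$ increases for $x\ge3$. For the third, either $T\le p^4$ and $L\le4$, or else $Lp^2\le(1+\log T)\sqrt T=O(T)$.

\begin{lemma}
\label{lma:power}
After preprocessing in $O(Tp^\alpha)$ time and $O(Tp)$ space, any power $G_A^j$ with $A\subseteq\X$ and $0\le j\le T$ can be computed in $O(Lp^\alpha\log p)$ time and $O(p^2)$ further space.
\end{lemma}
\begin{proof}
If $T\le16^p$, use repeated squaring, noting that $\log T\le L\log p$.

If $T>16^p$, put $h=\lceil\sqrt T\rceil$ and tabulate $G_A^r$ and $G_A^{rh}$ for all $A\subseteq\X$ and $0\le r\le h$. Since $p\le2^p<T^{1/4}$, there are $O(T^{3/4})$ such matrices, and they occupy $O(T^{3/4}p^2)=O(Tp)$ space. Each costs one product. Every required power is the product of two of them.
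\end{proof}

\subsection{Strips and their chains}
Order the augmented states by writing $(d,i)\prec(d',i')$ when $(\lambda^*(d,i),d,i)$ is lexicographically smaller than $(\lambda^*(d',i'),d',i')$. By Lemma \ref{lma:basic}(b), $(d,i)\prec(d+1,i)$. Adjoin a least element $\bot$ and a greatest element $\top$, with $\lambda^*(\bot)=\min_iR(i)-1$ and $\lambda^*(\top)=\max_iR(i)+1$.

For $x\prec y$, the \emph{strip} $(x,y]$ is the set of augmented states $s$ with $x\prec s\preceq y$. Let $t_i(x)$ be the number of $d\in\{1,\ldots,T\}$ with $(d,i)\preceq x$. Thus $(d,i)\succ x$ if and only if $d>t_i(x)$.

\begin{lemma}
\label{lma:scan}
Suppose we are given $x\prec y$, their indices, and the numbers $t_i(x)$. In $O(Lp^{\alpha+1}\log p)$ time and $O(Lp^3)$ space one can construct a chain of $O(Lp)$ blocks on $I=[\lambda^*(x),\lambda^*(y)]$ such that:
\begin{itemize}
\item[\textup{(a)}] its open states belong to $(x,y]$, and there are fewer than $2m+n$ of them;
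\item[\textup{(b)}] if there are fewer than $2m$, they make up all of $(x,y]$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\mu=\lambda^*(y)$ and
\[
A_d=\{i:(d,i)\succ y\},\qquad U_d=\{i:d>t_i(x)\},\qquad O_d=U_d\setminus A_d.
\]
The sets $A_d\subseteq U_d$ are both nondecreasing in $d$. Hence $\{1,\ldots,T\}$ falls into at most $2n+1$ \emph{runs}, meaning maximal ranges on which both sets are constant. The strip is the union of the sets $\{d\}\times O_d$, and $(A_d,O_d)$ satisfies (\ref{eq:oneperiod}).

By Lemma \ref{lma:basic}(a), we have $z_d(\mu)=G_{A_d}z_{d-1}(\mu)$, and $i\in A_d$ if and only if
\begin{equation}
\label{eq:test}
q_d(i;\mu)>0,\quad\text{or}\quad
q_d(i;\mu)=0\text{ and the pair }(d,i)\text{ is lexicographically greater than }y.
\end{equation}
For $y=\top$ the second alternative is taken to be false.

We process the runs in order, stopping on reaching period $T$ or on collecting at least $2m$ open states. Suppose that the runs up to period $a<T$ are done, that they contain $k<2m$ open states, and that $z_a(\mu)$ is known. From $q_{a+1}(\mu)=Cz_a(\mu)$ and (\ref{eq:test}) we obtain $A=A_{a+1}$, and hence $O=O_{a+1}$. The last period $d$ with $U_d=U_{a+1}$ is
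\[
e=\min\big(\{T\}\cup\{t_i(x):t_i(x)>a\}\big).
\]

\emph{Case 1: $O=\emptyset$.} For $a<d\le e$ we have $A\subseteq A_d\subseteq U_d=A$. The run therefore ends at $e$. It is covered by one block with no open states and with $G=G_A^{e-a}$, which Lemma \ref{lma:power} supplies.

\emph{Case 2: $O\ne\emptyset$.} Put $e'=\min\{e,\,a+\lceil(2m-k)/|O|\rceil\}$. We first find the largest $b\le e'$ with $A_b=A$. Define the trial sequences
\[
\tilde z_d=G_A^{d-a}z_a(\mu)\quad(d\ge a),\qquad
\tilde q_d=C\tilde z_{d-1}\quad(d>a),
\]
and let $\tilde A_d$ be the set given by test (\ref{eq:test}) with $\tilde q_d$ in place of $q_d(\mu)$. We claim that
\begin{equation}
\label{eq:trial}
\tilde A_d=A\iff A_d=A\qquad(a<d\le T).
\end{equation}

Let $\tilde v_d$ consist of the first $n$ components of $\tilde z_d$. By Lemma \ref{lma:basic}(b),
$\tilde v_{a+1}=v_{a+1}(\mu)\ge v_a(\mu)=\tilde v_a$. Moreover,
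\[
\tilde v_{d+1}-\tilde v_d=D_A\,\beta P\,(\tilde v_d-\tilde v_{d-1})\qquad(d>a),
\]
where $D_A$ is the diagonal indicator matrix of $A$. Hence $\tilde v_d$ and $\tilde q_d$ are nondecreasing in $d$. Test (\ref{eq:test}) remains true when $d$ and the tested number increase, so $\tilde A_d$ is nondecreasing too.

Let $d^*$ be the first period after $a$ with $A_{d^*}\ne A$, or $\infty$ if there is none. Then $\tilde z_d=z_d(\mu)$ for $a\le d<d^*$, and so $\tilde A_d=A_d$ for $a<d\le d^*$. For $d\ge d^*$, both $\tilde A_d$ and $A_d$ contain $A_{d^*}$, which strictly contains $A$. This proves (\ref{eq:trial}).

Since $e'-a\le2m$, we can now find $b$ by binary search. Compute the matrices $G_A^{2^r}$ with $2^r\le2m$. Start at $d=a+1$ and, for decreasing $r$, advance to $d+2^r$ whenever $d+2^r\le e'$ and $\tilde A_{d+2^r}=A$. Keeping $\tilde z_{d-1}$ at hand, each test needs two matrix--vector products. The search takes $O(p^\alpha\log p)$ time and $O(p^2\log p)$ space.

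The one-period blocks for $a<d\le b$ all have type $(A,O)$ and the same matrices. Group them into blocks of $j=\lfloor p/|O|\rfloor$ periods, with at most one shorter block at the end. The matrices of such a block depend only on its number of periods. They are therefore computed just once for each of the two lengths, by repeated doubling with $O(\log p)$ joins, and are then copied. A block of $j$ periods has more than $p/2$ and at most $p$ open states. Either $b$ is the end of the run, or the number of open states has reached $2m$ and we stop.

In both cases we evaluate the new blocks at $\mu$, to obtain the vector needed for the next run.

The number of open states never exceeds $2m+n-1$, and we stop below $2m$ only at period $T$. This proves (a) and (b). The number of blocks is at most $2(2m+n)/p+2n+1=O(Lp)$. Each run costs $O(Lp^\alpha\log p)$ time, and each block costs $O(p^2)$ further time and space for copying and evaluation. The stated bounds follow.
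\end{proof}

\subsection{An $O(Tn^{\omega+\varepsilon})$ sweep algorithm}
Table \ref{tab:sweep} shows how the strips are chosen. If a strip is too large, the algorithm resolves about $2m$ of its earliest members and cuts it at the $m$th smallest of these. The cut may be very uneven. This does no harm, because the cost of a call does not depend on the size of its strip.

\begin{table}[htb]
\caption{The index algorithm for a stationary project with $T>p$.}
\label{tab:sweep}
\centering
\fbox{\begin{minipage}{5.6in}
\textbf{ALGORITHM} SWEEP\\
\textbf{Output:} $\lambda^*(d,i)$ for $1\le d\le T$ and $i\in\X$
\begin{tabbing}
\qquad\=\kill
preprocess as in Lemma \ref{lma:power}; \ $t_i:=0$ for $i\in\X$; \ \textsc{Strip}$(\bot,\top)$\\[6pt]
\textbf{procedure} \textsc{Strip}$(x,y)$ \ \{$\lambda^*(x)$ and $\lambda^*(y)$ are known, and $t_i=t_i(x)$\}\\
build the chain of Lemma \ref{lma:scan}; let $S$ be its set of open states\\
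compute $\lambda^*(s)$ for $s\in S$ by algorithm BUF\\
\textbf{if} $|S|<2m$ \textbf{then}\\
\> \textbf{for} each $(d,i)\in S$: output $\lambda^*(d,i)$; \ $t_i:=t_i+1$\\
\textbf{else}\\
\> sort $S$ by $\prec$ and let $w$ be its $m$th element\\
\> release all local storage except $x$, $w$, $y$ and their indices\\
\> \textsc{Strip}$(x,w)$; \ \textsc{Strip}$(w,y)$\\
\textbf{end} \{if\}
\end{tabbing}
\end{minipage}}
\end{table}

\begin{theorem}
\label{the:main}
For every stationary project with $n$ states and $0<\beta\le1$, all index values $\{\lambda^*(d,i):1\le d\le T,\ i\in\X\}$ can be computed exactly and deterministically in
\[
O\big(Tn^\alpha\log(1+\min\{T,n\})\big)\ \text{time}
\qquad\text{and}\qquad
O\big(Tn+n^2\min\{T,n\}\big)\ \text{space},
\]
input and output included. In particular, $O(Tn^{\omega+\varepsilon})$ time suffices for every fixed $\varepsilon>0$.
\end{theorem}
\begin{proof}
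For $T\le p$ this follows from Theorem \ref{the:tv}. For $T>p$ we run SWEEP.

We claim that \textsc{Strip}$(x,y)$, entered with $t_i=t_i(x)$, outputs the index of every member of $(x,y]$ and returns with $t_i=t_i(y)$. If $|S|<2m$, this follows from Lemma \ref{lma:scan}(b) and Proposition \ref{pro:chain}. Otherwise $(x,w]$ and $(w,y]$ partition the strip, and each contains at least $m$ members of $S$. Both are strictly smaller than $(x,y]$, so the claim follows by induction on the size of the strip.

The calls form a binary tree whose leaves partition the $Tn$ augmented states. Every call other than the first has a strip with at least $m$ members. By (\ref{eq:param}), the number of calls is therefore at most
\[
1+2Tn/m=O\big(T/(Lp)\big).
\]
Within one call, building the chain takes $O(Lp^{\alpha+1}\log p)$ time. So does BUF, since $K=O(Lp)$ and $\log2K=O(\log p)$. Sorting takes $O(Lp^2\log p)$. Multiplying by the number of calls and adding the preprocessing gives $O(Tp^\alpha\log p)$.

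Only one chain and one buffer tree exist at a time, and they occupy $O(Lp^3)=O(p^3+Tp)$ space. A suspended call keeps $O(1)$ numbers, so the recursion stack needs $O(T)$ space. The tables of Lemma \ref{lma:power} and the output need $O(Tp)$. Since $p\le3n$ and $\min\{T,n\}=n$, both bounds follow. For the last assertion, choose $\alpha<\omega+\varepsilon$.
\end{proof}

For $T\ge n^2$, the space used is of the same order as the output.

\section{Relevant index values of countable-state projects}
\label{s:count}
Consider a project with a countable state space and initial state $i_0$. Let $\X_r(i_0)$ be the set of states reachable in at most $r$ plays. Following \citet[Section 4]{nm11}, call $(d,i)$ \emph{relevant} if $1\le d\le T$ and $i\in\X_{T-d}(i_0)$. That paper computes the relevant index values in $O(T^6)$ time and $O(T^5)$ space, assuming that $|\X_r(i_0)|=O(r^2)$ and that each state has boundedly many successors. Its leading example is the Bernoulli bandit with a Beta prior.

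\begin{proposition}
\label{pro:count}
\textup{(a)} If $|\X_r(i_0)|=O(r^2)$, all relevant index values can be computed in $O(T^{1+2\alpha}\log2T)$ time and $O(T^5)$ space, with no bound on the number of successors.

\textup{(b)} For the Bernoulli bandit with a Beta prior, all $T(T+1)(T+2)/6$ relevant index values can be computed in $O(T^{2+\alpha}\log2T)$ time and $O(T^3)$ space.
\end{proposition}
\begin{proof}
Theorem \ref{the:tv} also applies when the set of states depends on $d$ and has at most $n$ members. Indeed, we can pad each set with dummy states that cannot be reached from the genuine ones.

(a) Use the states $\X_{T-d}(i_0)$ when $d$ periods remain. Their successors lie in $\X_{T-d+1}(i_0)$, so the theorem applies with $n=O(T^2)$.

(b) The state is determined by the numbers $a$ and $b$ of successes and failures observed, and it is relevant at $d$ when $d+a+b\le T$. A play leaves $h=d+a+b$ unchanged. For each $h\le T$ we thus have a time-varying project with horizon $h$ and with $h-d+1\le T$ states when $d$ periods remain. Apply the theorem to these $T$ projects in turn.
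\end{proof}

With $\alpha=2.372$ the two running times are $O(T^{5.75})$ and $O(T^{4.38})$. In (b), one factor of $T$ in the gain is due simply to the separation by $h$.

\section{Lower bounds}
\label{s:lower}
We now consider an arbitrary deterministic algorithm that acts on the real data through arithmetic operations and comparisons. For fixed $n$ and $T$, such an algorithm with bounded running time is a finite algebraic computation tree.

The \emph{nonscalar complexity} of a set of real rational functions is the least number of multiplications and divisions in a straight-line program computing them, when linear combinations are free. We use three classical results, all presented in \citet[Chapters 7, 14 and 15]{bcs}.
\begin{itemize}
\item[(F1)] If a rational function has nonscalar complexity $r$, then the set of its first partial derivatives has nonscalar complexity at most $3r$ \citep{bs}.
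\item[(F2)] A bilinear map of nonscalar complexity $r$ has rank at most $2r$ \citep{strassen}.
\item[(F3)] For $k\ge2$, the bilinear map consisting of $J$ independent products of $k\times k$ matrices has rank at least $Jk^\omega$. This is a case of the asymptotic sum inequality \citep{schonhage}.
\end{itemize}

\begin{theorem}
\label{the:lower}
Let $T\ge4$ and $n\ge32$. In the worst case, computing all index values requires
\begin{itemize}
\item[\textup{(a)}] $\Omega(Tn^\omega)$ time for time-varying projects;
\item[\textup{(b)}] $\Omega(Tn+n^\omega)$ time for stationary projects.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Put $k=n-1$ and $J=\lfloor T/4\rfloor$. Label the states $0,\ldots,k$, and let all discount factors be $1$. For $0\le g<J$, let $X_g,Y_g,Z_g$ be $k\times k$ matrices with entries in $(0,k^{-2})$, and put $W_g=X_gY_gZ_g$. For $\delta\in\{1/3,2/3\}$, define a project as follows.
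\[
\begin{array}{c|c|c}
\text{periods to go}&\text{reward in state }i&\text{transitions among }1,\ldots,k\\\hline
4g+1&i&0\\
4g+2&k&Z_g\\
4g+3&k&Y_g\\
4g+4&3(i-\delta)-2k&X_g
\end{array}
\]
All remaining probability goes to state $0$, which is absorbing. The data for $d>4J$ are arbitrary constants.

Let $0\le\lambda\le k$, and suppose that $v_{4g}(0;\lambda)=0$, as is true for $g=0$. Then (\ref{eq:dp}) gives, in turn,
\begin{align*}
v_{4g+1}(i;\lambda)&=(i-\lambda)^+,\\
v_{4g+2}(i;\lambda)&=k-\lambda+\textstyle\sum_jZ_g(i,j)(j-\lambda)^+,\\
v_{4g+3}(i;\lambda)&=2(k-\lambda)+\textstyle\sum_j(Y_gZ_g)(i,j)(j-\lambda)^+,\\
q_{4g+4}(i;\lambda)&=3(i-\delta-\lambda)+\textstyle\sum_jW_g(i,j)(j-\lambda)^+,
\end{align*}
where the sums are absent for $i=0$. In particular $v_{4g+4}(0;\lambda)=0$, so by induction these formulae hold for every $g$.

Let $i\ge1$. The row sums of $W_g$ are below $k^{-3}$, so the last sum lies in $[0,1)$. Thus $q_{4g+4}(i;\cdot)$ is positive at $i-1$ and negative at $i$. Its zero, the index of $(4g+4,i)$, is therefore
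\[
\lambda^\delta_{g,i}=\frac{3i-3\delta+\sum_{j\ge i}jW_g(i,j)}{3+\sum_{j\ge i}W_g(i,j)}.
\]
Let $\Delta$ be the invertible $k\times k$ matrix with ones on and below the diagonal and zeros above it. Then
\[
\sum_{g,i}\left(\frac1{\lambda^{1/3}_{g,i}-\lambda^{2/3}_{g,i}}-3\right)
=\sum_{g,i}\sum_{j\ge i}W_g(i,j)
=\sum_g\operatorname{tr}(X_gY_gZ_g\Delta)=:\Phi.
\]

Suppose an index algorithm performs at most $M$ multiplications and divisions. The project data are affine in the matrix entries. Running the algorithm for both values of $\delta$ therefore computes $\Phi$, on an open box, with at most $2M+Jk$ nonscalar operations.

This computation has finitely many execution paths. The sets of inputs following them are semialgebraic and cover the box, so one of these sets has nonempty interior. Along that path every divisor is a nonzero rational function. The result agrees with $\Phi$ on an open set, and hence identically. So $\Phi$ has nonscalar complexity at most $2M+Jk$.

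The partial derivatives of $\Phi$ with respect to the entries of $Z_g$ are the entries of $\Delta X_gY_g$. Linear combinations of them give $X_gY_g$. By (F1)--(F3),
\[
Jk^\omega\le6(2M+Jk),\qquad\text{that is,}\qquad M\ge J(k^\omega-6k)/12.
\]
Since $\omega\ge2$ and $k\ge7$, this gives $M\ge Jk^\omega/84$.

(b) Take $J=1$ and $k=\lfloor n/4\rfloor-1\ge7$. Make the construction stationary by using four copies of $\{0,\ldots,k\}$, one for each row of the table, with copy $l$ moving to copy $l-1$ for $l\ge2$. States in copy $1$, and any unused states, are absorbing. With four periods to go, state $i\ge1$ of copy $4$ has index $\lambda^\delta_{0,i}$. The argument above gives $\Omega(n^\omega)$. Writing the output takes $\Omega(Tn)$ time.
\end{proof}

By (b), any bound of the form $O(T^an^b)$ for stationary projects must have $a\ge1$ and $b\ge\omega$. By (a), Theorem \ref{the:tv} is optimal up to a factor $n^\varepsilon\log T$.

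\section{Conclusions}
\label{s:concl}
The exact finite-horizon index table can be computed at a cost of $O(\log(1+\min\{T,n\}))$ matrix products of order $O(n)$ per period. This removes a factor of $T$ from the RAG bound and brings the exponent of $n$ down to that of matrix multiplication, with no increase in the order of the space required.

These are results about exact arithmetic. We have not implemented the algorithms, and we make no claim about rounding errors or practical crossover sizes. Two theoretical questions remain open. For stationary projects we have proved only the lower bound $\Omega(Tn+n^\omega)$, so an algorithm that does better when $T$ and $n$ are both large is not excluded. For sparse projects, the $O(T^2n^2)$ bound of \citet{nm11} is still smaller than ours when $T<n^{\omega-2}$, and we do not know whether sparsity can be exploited while keeping the time linear in $T$.

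\end{document}
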